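\documentclass[10pt,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb}

\def\R{\mathbf{R}}
\def\eps{\varepsilon}
\def\dist{\operatorname{dist}}
\def\diam{\operatorname{diam}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{On the complexity of the IRLS algorithm in non-convex Non-Local Patch Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Non-Local Patch Regression (NLPR) uses iteratively reweighted least-squares (IRLS) to minimize a weighted sum of $p$-th powers of the distances to $n$ points of $\R^d$. In the non-convex regime $0<p<1$, convergence was proved in \cite{C13} under local assumptions. The {\L}ojasiewicz inequality gives convergence without them, but with constants that depend on the data. The standard bound that is uniform in the data is $O(\delta^{-2})$ iterations for a tolerance $\delta$ on the step. We prove that $O(\delta^{-(2-p)})$ iterations suffice from any initialization. For data of unit diameter, the constant is independent of $n$, $d$, the weights, and the smoothing parameter $\eps$, which may also be shrunk geometrically to zero. For fixed $\eps\le1$, the whole trajectory has length $O(\eps^{-(1-p)/2})$, so that $O(1/\delta)$ iterations suffice, again independently of $n$ and $d$. Examples show that some power of $1/\eps$ is necessary in the length bound, that the best $\eps$-free exponent of $1/\delta$ is strictly larger than one, and that linear convergence can fail at strict local minimizers.
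\end{abstract}

\begin{IEEEkeywords}
Non-local patch regression, $\ell^p$ minimization, non-convex optimization, iteratively reweighted least-squares, iteration complexity, path length.
\end{IEEEkeywords}

\section{Introduction}

Patch-based denoising estimates a pixel from the patches of the image that resemble the one around it. Non-Local Means (NLM) \cite{BCM} takes a weighted average of these patches. Non-Local Patch Regression (NLPR) \cite{CS} replaces the average by a solution of
\begin{equation}\label{cost}
\min_{x\in\R^d}\ \sum_{j=1}^n w_j\|x-a_j\|^p ,
\end{equation}
where $a_1,\dots,a_n\in\R^d$ are the patches and $w_j>0$ are the weights. NLM is the case $p=2$. At high noise levels, the best results in \cite{CS} were obtained with $p<1$, where \eqref{cost} is not convex.

The problem is solved by iteratively reweighted least-squares (IRLS), a smoothed form of the Weiszfeld algorithm:
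\begin{equation}\label{FP}
x^{(t+1)}=\frac{\sum_j\mu_j^{(t)}a_j}{\sum_j\mu_j^{(t)}},\qquad
\mu_j^{(t)}=w_j\big(\|x^{(t)}-a_j\|^2+\eps_t\big)^{p/2-1}.
\end{equation}
The smoothing parameter $\eps_t>0$ is either kept constant or reduced from time to time by a fixed factor, as in \cite{CY}.

For constant $\eps_t$, Chaudhury \cite[Theorem 1]{C13} showed that the smoothed cost never increases, and that the convergence is linear when $1\le p\le2$. For $0<p<1$, his proof of convergence assumes that the iterates stay in a ball with a single stationary point. His linear rate assumes in addition a positive definite Hessian at the limit.

It is now understood that the first assumption can be dropped. The smoothed cost is analytic, so arguments based on the {\L}ojasiewicz inequality show that the trajectory has finite length \cite{AMA,ABS}; see \cite{YT} for mean shift, which has the same form as \eqref{FP}. However, the constants and exponents so obtained depend on the data in an uncontrolled way. This matters in NLPR, where a different instance is solved at every pixel. To our knowledge, the best bound that holds uniformly over the data is the one common to descent methods: $O(\delta^{-2})$ iterations until the step is shorter than $\delta$.

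In this paper, we lower the exponent from $2$ to $2-p$, uniformly in $n$, $d$, and the smoothing parameter. For fixed smoothing we lower it to $1$, by bounding the length of the trajectory independently of $n$ and $d$. Nothing is assumed about the initialization or the stationary points. These results and the accompanying lower bounds are proved in Section \ref{Analysis}, and are compared further with earlier work in Section \ref{Discussion}.

\section{Convergence Analysis}\label{Analysis}

Throughout, $0<p<1$, and we set
\[
k=2-p,\qquad \tau=(1-p)/2,\qquad\text{so that}\quad k=1+2\tau\in(1,2).
\]
Write $|x|_\eps=(\|x\|^2+\eps)^{1/2}$ and $r_j=r_j(x)=|x-a_j|_\eps$. The smoothed cost (divided by $p$) and the sum of the IRLS weights are
\[
F_\eps(x)=\frac1p\sum_jw_jr_j^p,\qquad M_\eps(x)=\sum_jw_jr_j^{-k}.
\]
We have $\nabla F_\eps(x)=\sum_jw_jr_j^{-k}(x-a_j)$, so \eqref{FP} reads $x^{(t+1)}=T_{\eps_t}x^{(t)}$, where
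\[
T_\eps x=x-\nabla F_\eps(x)/M_\eps(x).
\]
The Hessian is
\begin{equation}\label{Hess}
\nabla^2F_\eps=M_\eps\,(I-k\Sigma),\qquad \Sigma=\sum_j\pi_ju_ju_j^T,\quad \pi_j=\frac{w_jr_j^{-k}}{M_\eps},\quad u_j=\frac{x-a_j}{r_j}.
\end{equation}

We fix $\theta\in(0,1)$, and allow any positive sequence $(\eps_t)$, possibly chosen adaptively, such that
\begin{equation}\label{sched}
\eps_{t+1}=\eps_t\quad\text{or}\quad\eps_{t+1}\le\theta\eps_t\qquad\text{for each } t.
\end{equation}
Let $\eps_\infty=\lim\eps_t$. Let $\Omega$ be the convex hull of the $a_j$, and let $D=\max(\diam\Omega,\sqrt{\eps_0})$. Whatever $x^{(0)}$ is, we have $x^{(t)}\in\Omega$ for $t\ge1$. We study
\[
h_t=\|x^{(t+1)}-x^{(t)}\|,\qquad N(\delta)=\#\{t\ge1:h_t\ge\delta\},\qquad \Lambda=\sum_{t\ge1}h_t .
\]
In particular, the stopping test $h_t<\delta$ is met for some $t\le N(\delta)+1$.

\begin{theorem}\label{Thm1}
Let $0<p<1$. There is a constant $C$, depending only on $p$ and $\theta$, such that the following hold for all $n$, $d$, $(a_j)$, $(w_j)$, $x^{(0)}$, and all schedules \eqref{sched}.
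\begin{enumerate}
\item For every $\delta>0$,
\[
N(\delta)\le C\,(D/\delta)^{2-p}.
\]
\item If $\eps_\infty>0$, then $(x^{(t)})$ converges to a stationary point of $F_{\eps_\infty}$, and
\[
\Lambda\le C\,D\Big(\frac D{\sqrt{\eps_\infty}}\Big)^{1-p},\qquad\text{hence}\qquad N(\delta)\le C\,\frac D\delta\Big(\frac D{\sqrt{\eps_\infty}}\Big)^{1-p}.
\]
\item Given $(a_j)$ and $\eps_\infty>0$, the convergence is linear from every $x^{(0)}$, unless $(w_j)$ belongs to a set of Lebesgue measure zero.
\end{enumerate}
\end{theorem}

For constant $\eps_t=\eps$ and $\sum_jw_j=1$, we have $M_\eps\le\eps^{-k/2}$, so part 2 also gives
\[
\min_{1\le s\le t}\|\nabla F_\eps(x^{(s)})\|\le C\,D^{2-p}\,\eps^{p-3/2}\,/\,t .
\]
The main content of the theorem lies in parts 1 and 2; part 3 is a routine use of Sard's theorem. The next result limits how far the three statements can be improved.

\begin{theorem}\label{Thm2}
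Let $0<p<1$. The following examples have constant $\eps_t=\eps$ and a suitable $x^{(0)}$.
\begin{enumerate}
\item For every odd $m\ge3$, there is an instance with $d=1$ and $n\le m+1$ in which the iterates converge to a strict local minimizer $x^\star$, with $|x^{(t)}-x^\star|\asymp t^{-1/(m-1)}$ as $t\to\infty$ and $N(\delta)\asymp\delta^{-1+1/m}$ as $\delta\to0$.
\item There are $\kappa=\kappa(p)>0$ and a sequence of instances and tolerances, with $D/\sqrt\eps\to\infty$ and $D/\delta\to\infty$, for which
\[
N(\delta)\ge(D/\delta)^{1+\kappa}\qquad\text{and}\qquad\Lambda\ge D\,(D/\sqrt\eps)^{\kappa}.
\]
\end{enumerate}
\end{theorem}

The idea behind Theorem \ref{Thm1} is that IRLS can be slow only on a thin set. At a scale $R$ where little weight lies nearby, the Hessian is almost constant. It has at most one small eigenvalue, so the slow points lie close to a line. This reasoning breaks down only in balls that carry weight of order $R^{2-p}$ or more, and there are only $O(R^{-(2-p)})$ disjoint such balls.

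The iteration is unaffected by scaling the weights, and commutes with dilations if $\eps_t$ is scaled accordingly. In the proof of Theorem \ref{Thm1}, parts 1 and 2, we therefore assume that
\[
\textstyle\sum_jw_j=1,\qquad D=1.
\]
The letters $c,C$ denote positive constants that may change from line to line. They depend only on $p$ unless we say otherwise. A number is \emph{dyadic} if it is one of $1,\frac12,\frac14,\dots$

\subsection{Majorize-Minimize and the Hessian}

We start from the majorization used in \cite{VE,C13}. Since $s\mapsto s^{p/2}$ is concave,
\[
F_\eps(y)\le F_\eps(x)+\langle\nabla F_\eps(x),y-x\rangle+\tfrac12M_\eps(x)\|y-x\|^2 .
\]
Take $y=T_\eps x$, and note that $F_\eps$ increases with $\eps$. The values $f_t=F_{\eps_t}(x^{(t)})$ then satisfy
\begin{equation}\label{descent}
f_t-f_{t+1}\ge\tfrac12M_{\eps_t}(x^{(t)})\,h_t^2,\qquad 0\le f_t\le2/p\qquad(t\ge1).
\end{equation}
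Moreover,
\begin{equation}\label{Mlow}
M_\eps\ge1/(1+\eps)\quad\text{on }\Omega .
\end{equation}
Together these give the standard bound $N(\delta)\le C\delta^{-2}$.

To do better, we use that $\Sigma$ in \eqref{Hess} is positive semidefinite with trace at most $1$. (Trace bounds of this kind are familiar from the local analysis of the Weiszfeld algorithm \cite{Katz}.) Its second largest eigenvalue is thus at most $1/2$, and $1-k/2=p/2$. If $e$ is a unit eigenvector for the largest eigenvalue of $\Sigma$ at $z$, we obtain
\begin{equation}\label{gap}
\tfrac p2M_\eps(z)\,\|v-\langle v,e\rangle e\|\ \le\ \|\nabla^2F_\eps(z)v\|\ \le\ M_\eps(z)\|v\|\qquad(v\in\R^d).
\end{equation}
Differentiating \eqref{Hess} once more gives, in the operator norm,
\begin{equation}\label{third}
\|\nabla^3F_\eps\|\le\big(3k+k(k+2)\big)\sum_jw_jr_j^{-k-1}\le14\sum_jw_jr_j^{-k-1}.
\end{equation}
Finally, each $r_j$ is $1$-Lipschitz and at least $\sqrt\eps$. Hence
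\begin{equation}\label{comp}
\|x-z\|\le\lambda\sqrt\eps\quad\Longrightarrow\quad r_j(z)\le(1+\lambda)r_j(x),\quad M_\eps(z)\le(1+\lambda)^2M_\eps(x),
\end{equation}
and the same holds with $x$ and $z$ exchanged.

\subsection{Approximate fixed points}

We now estimate the size of the set
\[
Z(\eps,\delta)=\{x\in\Omega:\|T_\eps x-x\|\le\delta\}.
\]
We first need a crude statement in which the dimension plays no role.

\begin{proposition}\label{rough}
Let $\lambda\ge1$ and $0<\ell\le\sqrt\eps$. Suppose that $\diam A\le\lambda\ell$, and that $\|T_\eps x-x\|\le\ell/4$ on $A$. Then $A$ is a union of at most $C(\lambda)$ sets of diameter at most $\ell$.
\end{proposition}

To see this, fix $z\in A$, and let $\pi_j,u_j,\Sigma$ be evaluated at $z$. For $x\in A$,
\[
T_\eps x-z=\frac{M_\eps(z)}{M_\eps(x)}\Big(T_\eps z-z-\sum_j\pi_jb_ju_j\Big),\qquad b_j=r_j(z)\Big(\frac{r_j(z)^k}{r_j(x)^k}-1\Big).
\]
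By \eqref{comp} and the mean value theorem, $|b_j|\le2(1+\lambda)^3\ell$. Put $B=2(1+\lambda)^5$. Let $V$ be spanned by $T_\eps z-z$ and the eigenvectors of $\Sigma$ with eigenvalue larger than $(8B)^{-2}$. The trace bound gives $\dim V\le1+64B^2$. For a unit vector $v\perp V$, the Cauchy--Schwarz inequality gives
\[
|\langle v,T_\eps x-z\rangle|\le B\ell\,(v^T\Sigma v)^{1/2}\le\ell/8 .
\]
So $x-z$ is within $3\ell/8$ of $V$. Cover the ball of radius $\lambda\ell$ in $V$ by $C(\lambda)$ sets of diameter at most $\ell/4$, and split $A$ according to the projection of $x-z$ on $V$. Each piece has diameter at most $\ell/4+3\ell/4$, as claimed.

The following is the central estimate.

\begin{proposition}\label{cover}
Let $K\ge1$, $0<\eps\le2$, and $0<\delta\le K\sqrt\eps$. Then $Z(\eps,\delta)$ is a union of at most $C\delta^{-k}$ sets of diameter at most $C\delta$, where $C$ depends only on $p$ and $K$.
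\end{proposition}

In the proof, constants may depend on $K$. We write $F_{[r]}=F_{\eps+r^2}$ and $M_{[r]}=M_{\eps+r^2}$, while $r_j$ always refers to $\eps$. Let $\eta$ be a small dyadic number, to be fixed in Step 3.

\emph{Step 1: a stopping scale.} Let $W(x,s)$ be the sum of the $w_j$ for which $r_j(x)\le s$. For $x\in\Omega$, let $R(x)$ be the smallest dyadic $R$ with $W(x,2R)\ge\eta R^k$. We have $W(x,2)=1$, and $W(x,s)=0$ for $s<\sqrt\eps$. So $R(x)$ exists, and $R(x)\ge\sqrt\eps/2\ge\delta/(2K)$. Let
\[
Z_R=\{x\in Z(\eps,\delta):R(x)=R\}.
\]
Points of $Z_R$ that are more than $4R$ apart are the centers of disjoint balls of radius $2R$, each carrying weight at least $\eta R^k$. Taking a maximal family of such points, we see that
\begin{equation}\label{top}
Z_R\text{ is a union of at most }\eta^{-1}R^{-k}\text{ sets of diameter at most }8R.
\end{equation}

\emph{Step 2: below the stopping scale.} Call a dyadic $r$ \emph{good} if $\delta/\eta\le r\le\eta R$. We claim that if $r$ is good, $x\in Z_R$, and $\|y-x\|\le r$, then
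\begin{equation}\label{good}
\|\nabla F_{[r]}(x)\|\le C_1\eta\,r\,M_{[r]}(x),\qquad\|\nabla^3F_{[r]}(y)\|\le C_1\eta\,M_{[r]}(x)/r ,
\end{equation}
where $C_1$ depends only on $K$. With $r_j=r_j(x)$, set
\[
E=\sum_jw_jr_j^{-k}\min(r_j/r,\ r/r_j).
\]
For dyadic $s\le R$, the minimality of $R$ gives $W(x,s)<\eta(s/2)^k$. The indices with $s/2<r_j\le s$ therefore contribute at most $\eta$ to $\sum_jw_jr_j^{-k}$. Summing two geometric series, the indices with $r_j\le R$ contribute at most $4\eta$ to $E$. The others contribute at most $2(r/R)M_{[r]}(x)$. Since $M_{[r]}(x)\ge1/4$ by \eqref{Mlow}, we get
\[
E\le18\,\eta\,M_{[r]}(x).
\]
Next, by separating the terms with $r_j\le r$ from those with $r_j>r$,
\begin{align*}
\|\nabla F_{[r]}(x)-\nabla F_\eps(x)\|&\le\sum_jw_jr_j^{1-k}\min(1,r^2/r_j^2)=rE,\\
M_\eps(x)&\le(r/\sqrt\eps)E+2M_{[r]}(x),\\
\sum_jw_j(r_j^2+r^2)^{-(k+1)/2}&\le E/r .
\end{align*}
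The second line uses $r_j\ge\sqrt\eps$, and the third uses $k\ge1$. Since $\|\nabla F_\eps(x)\|\le\delta M_\eps(x)$, the first two lines give
\[
\|\nabla F_{[r]}(x)\|\le(K+1)rE+2\delta M_{[r]}(x).
\]
As $\delta\le\eta r$, this is the first bound in \eqref{good}. The second follows from the third line, together with \eqref{third} and \eqref{comp} for the parameter $\eps+r^2$.

\emph{Step 3: subdivision.} Let $r$ be good, let $A\subset Z_R$ have diameter at most $r$, and fix $z\in A$. For $x\in A$, Taylor's formula, \eqref{good}, and \eqref{comp} give
\[
\|\nabla^2F_{[r]}(z)(x-z)\|\le\|\nabla F_{[r]}(x)\|+\|\nabla F_{[r]}(z)\|+C_1\eta\,rM_{[r]}(z)\le6C_1\eta\,rM_{[r]}(z).
\]
By \eqref{gap}, the set $A$ lies within $12C_1\eta r/p$ of a line. Let $L$ be the smallest power of two with $L^\tau\ge3$, and fix $\eta$ so that $12C_1\eta/p\le1/(3L)$. The projection of $A$ on the line lies in an interval of length $r$. Cutting this interval into $3L$ equal parts splits $A$ into at most $3L\le L^{1+\tau}$ sets of diameter at most $r/L$.

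\emph{Step 4: counting.} Consider one of the sets in \eqref{top}. If $\eta R<\delta/\eta$, its diameter is already at most $C\delta$. Otherwise $\ell=\eta R$ is good. Since $C_1\eta\le1/4$, \eqref{good} allows us to apply Proposition \ref{rough} with the parameter $\eps+\ell^2$ and $\lambda=8/\eta$. This gives at most $C$ sets of diameter at most $\ell$. We then repeat Step 3 until the bound on the diameter falls below $\delta/\eta$.

In both cases, as $R\ge\delta/(2K)$, we end with at most $C(R/\delta)^{1+\tau}$ sets of diameter at most $C\delta$. The total number, summed over dyadic $R$, is at most
\[
C\sum_{R\ge\delta/(2K)}R^{-1-2\tau}(R/\delta)^{1+\tau}\le C\delta^{-1-2\tau}=C\delta^{-k}.
\]
This completes the proof of Proposition \ref{cover}.

\subsection{Global convergence}

Proposition \ref{cover} does not directly control steps much longer than $\sqrt\eps$. To count these, we show that each iterate either lowers the cost substantially or is an approximate fixed point for a larger smoothing parameter.

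\begin{proposition}\label{count}
Let $0\le\eps\le1$, and let $h$ be dyadic. The number of $t\ge1$ with $h_t\ge h$ and $\eps\le\eps_t\le\eps+h^2$ is at most $Ch^{-k}$.
\end{proposition}

We keep the notation $F_{[r]}$, $M_{[r]}$. The quantity $M_{[r]}$ decreases with $r$, and direct differentiation gives
\begin{equation}\label{dr}
\partial_rF_{[r]}=rM_{[r]},\qquad\|\partial_r\nabla F_{[r]}\|\le M_{[r]},
\end{equation}
where we used $2r\|x-a_j\|\le r^2+\|x-a_j\|^2$. For $t$ as in the statement, write $\eps_t=\eps+\sigma_t^2$ with $0\le\sigma_t\le h$, and put
\[
g_t=\|\nabla F_{\eps_t}(x^{(t)})\|=h_tM_{[\sigma_t]}(x^{(t)}).
\]
By \eqref{descent}, $f_t-f_{t+1}\ge g_th/2$. Let $R_t$ be the smallest dyadic $R\ge h$ such that
\begin{equation}\label{Rt}
R\,M_{[R]}(x^{(t)})>g_t\,(R/h)^\tau .
\end{equation}
If there is none, then taking $R=1$ and using \eqref{Mlow} gives $g_t\ge h^\tau/3$. The cost then drops by at least $h^{1+\tau}/6$, which can happen at most $Ch^{-1-\tau}\le Ch^{-k}$ times.

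Now fix $R$, and consider the times with $R_t=R$. Inequality \eqref{Rt} fails at $h$, so $R\ge2h$. It also fails at $R/2$, whence $RM_{[R]}(x^{(t)})\le2g_t(R/h)^\tau$. Therefore
\begin{equation}\label{drop}
f_t-f_{t+1}\ge\tfrac14R^2M_{[R]}(x^{(t)})\,(h/R)^{1+\tau}.
\end{equation}
Since \eqref{Rt} fails at all dyadic $r\in[h,R)$ and holds at $R$,
\[
g_t+\int_{\sigma_t}^RM_{[r]}(x^{(t)})\,dr\le2g_t+\sum_{\substack{h\le r<R\\ r\text{ dyadic}}}g_t(r/h)^\tau\le K\,R\,M_{[R]}(x^{(t)}),
\]
where $K\ge1$ depends only on $p$. Integrating \eqref{dr}, we conclude that
\[
x^{(t)}\in Z(\eps+R^2,KR),\qquad|f_t-F_{[R]}(x^{(t)})|\le KR^2M_{[R]}(x^{(t)}).
\]
By Proposition \ref{cover}, the set $Z(\eps+R^2,KR)$ is a union of at most $CR^{-k}$ sets of diameter at most $CR$. Let $A$ be one of them, and let $z\in A$. By \eqref{comp}, $M_{[R]}$ is comparable to $M_{[R]}(z)$ on the convex hull of $A$. By \eqref{gap} and Taylor's formula, $F_{[R]}$ varies by at most $CR^2M_{[R]}(z)$ on $A$.

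The values $f_t$ with $R_t=R$ and $x^{(t)}\in A$ thus lie in an interval of length $CR^2M_{[R]}(z)$. Since $(f_t)$ is non-increasing, \eqref{drop} shows that there are at most $C(R/h)^{1+\tau}$ such times. Summing over $A$ and $R$ gives $C\sum_{R\ge h}R^{-k}(R/h)^{1+\tau}\le Ch^{-k}$, which proves Proposition \ref{count}.

We turn to the short steps.

\begin{proposition}\label{length}
For $0<\eps\le1$, the sum of $h_t$ over all $t\ge1$ with $\eps_t=\eps$ is at most $C\eps^{-\tau}$.
\end{proposition}

We consider only these times. Let $\delta$ be dyadic with $c_0\sqrt\eps/2<\delta\le c_0\sqrt\eps$, where $c_0\le1$ is a small constant. By Proposition \ref{count}, the steps with $h_t\ge\delta$ have total length at most
\[
\sum_{h\ge\delta,\ h\text{ dyadic}}2h\cdot Ch^{-k}\le C\delta^{1-k}.
\]
The other steps start in $Z(\eps,\delta)$. By Proposition \ref{cover} with $K=1$, this is a union of at most $C\delta^{-k}$ sets of diameter at most $C\delta$. Let $A$ be one of them, and let $J$ be a finite non-empty set of times with $x^{(t)}\in A$ and $h_t>0$. Since $\delta^{1-k}\le C\eps^{-\tau}$, it is enough to prove that
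\begin{equation}\label{local}
\sum_{t\in J}h_t\le C\delta .
\end{equation}
The times in $J$ need not be consecutive, so repeated visits to $A$ are covered.

Fix $z\in A$, put $\bar M=M_\eps(z)$, and let $e$ be as in \eqref{gap}. By \eqref{third} and \eqref{comp}, we can choose $c_0$ so that, on the convex hull of $A$,
\[
\bar M/4\le M_\eps\le4\bar M,\qquad\|\nabla^2F_\eps-\nabla^2F_\eps(z)\|\le p\bar M/4 .
\]
Set $s_t=\langle e,x^{(t)}\rangle$ and $v_t=f_t/\bar M$. For $t,u\in J$ and $\Delta=x^{(t)}-x^{(u)}$, we have
\[
\|\nabla^2F_\eps(z)\Delta\|\le4\bar M(h_t+h_u)+p\bar M\|\Delta\|/4 .
\]
With \eqref{gap}, this gives $\|\Delta\|\le2|s_t-s_u|+(16/p)(h_t+h_u)$. Taylor's formula then yields
\begin{equation}\label{two}
|v_t-v_u|\le4h_u\|\Delta\|+2\|\Delta\|^2\le C\big(|s_t-s_u|+h_t+h_u\big)^2 .
\end{equation}
Also, by \eqref{descent}, the intervals $I_t=(v_t-h_t^2/8,\,v_t]$, $t\in J$, are disjoint.

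Go through $J$ in order of increasing $h_t$, and select $t$ if $|s_t-s_u|>h_t$ for every $u$ selected before. Let $J'$ be the selected set, and let $V=\{v_u:u\in J'\}$. By \eqref{two},
\begin{equation}\label{sel}
|v_t-v_u|^{1/2}\le C|s_t-s_u|\qquad(t,u\in J').
\end{equation}
For each $t\in J$ there is $u\in J'$ with $h_u\le h_t$ and $|s_t-s_u|\le h_t$. By \eqref{two} again, every point of $I_t$ is within $Ch_t^2$ of $V$. Therefore
\begin{equation}\label{gaps}
\sum_{t\in J}h_t\le C\sum_{t\in J}\int_{I_t}\frac{dv}{\sqrt{\dist(v,V)}}\le C\int_{\dist(v,V)\le C\delta^2}\frac{dv}{\sqrt{\dist(v,V)}}\le C\delta+C\sum_i\sqrt{\ell_i},
\end{equation}
where the $\ell_i$ are the lengths of the gaps between neighboring points of $V$.

Now list $J'$ in order of increasing $s_t$, and let $\ell_i'$ be the absolute differences of successive values $v_t$ in this list. For any $y>0$, the gaps longer than $y$ divide $V$ into groups. The list visits every group, and each passage between groups is a jump longer than $y$. Hence $\#\{i:\ell_i>y\}\le\#\{i:\ell_i'>y\}$. Integrating against $dy/(2\sqrt y)$ and using \eqref{sel},
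\[
\sum_i\sqrt{\ell_i}\le\sum_i\sqrt{\ell_i'}\le C\diam A\le C\delta .
\]
This proves \eqref{local}, and with it Proposition \ref{length}.

We can now prove the first two parts of Theorem \ref{Thm1}. By \eqref{sched}, the distinct values of $\eps_t$ decrease at least geometrically. So Proposition \ref{length} gives, for every $b>0$,
\begin{equation}\label{stages}
\sum_{t\ge1:\ \eps_t\ge b}h_t\le\frac{C\,b^{-\tau}}{1-\theta^\tau}.
\end{equation}
If $\eps_\infty>0$, the choice $b=\eps_\infty$ gives the bound on $\Lambda$. The iterates then converge. Since $\eps_t=\eps_\infty$ for large $t$, the limit is a fixed point of $T_{\eps_\infty}$, that is, a stationary point. This is part 2.

For part 1, we may assume that $\delta\le1$, since $h_t\le1$ for $t\ge1$. Take a dyadic $h\in(\delta/2,\delta]$. By \eqref{stages}, at most $C(p,\theta)h^{-1-2\tau}$ times have $h_t\ge h$ and $\eps_t\ge h^2$. By Proposition \ref{count} with $\eps=0$, at most $Ch^{-k}$ times have $h_t\ge h$ and $\eps_t\le h^2$. As $1+2\tau=k=2-p$, part 1 follows.

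\subsection{Convergence rate}

We next prove part 3 of Theorem \ref{Thm1}. In this subsection, constants may depend on the data. Let $\eps=\eps_\infty$, and let $X$ be the affine hull of the $a_j$, which we may assume to be a non-zero linear subspace. The map $(x,w)\mapsto\nabla F_\eps(x)$ from $X\times(0,\infty)^n$ to $X$ has a surjective derivative in $w$, because the vectors $x-a_j$ span $X$. By the parametric form of Sard's theorem, for almost every $w$, all stationary points of $F_\eps|_X$ have an invertible Hessian.

For such $w$, and for $x\in X$ near the limit $x^\star$,
\[
F_\eps(x)-F_\eps(x^\star)\le C\|x-x^\star\|^2\le C\|\nabla F_\eps(x)\|^2 .
\]
By \eqref{descent}, $0\le f_t-F_\eps(x^\star)\le C(f_t-f_{t+1})$ for large $t$. So $f_t-F_\eps(x^\star)$ decays geometrically, and hence so do $h_t$ and $\|x^{(t)}-x^\star\|$. This completes the proof of Theorem \ref{Thm1}.

Exceptional weights do occur. Let $\phi(u)=(1+u^2)^{p/2}/p$. We claim that the vectors $(\phi'(u),\dots,\phi^{(m+1)}(u))$, $u\in\R$, generate $\R^{m+1}$ as a convex cone. Otherwise, some non-trivial combination $\psi=\sum_{i=1}^{m+1}c_i\phi^{(i)}$ is non-negative on $\R$. Since $\phi$ is even and all its derivatives vanish at infinity, $\int_{-U}^U\psi\to0$ as $U\to\infty$. Thus $\psi=0$. This is impossible, because $\phi^{(i)}(u)$ is asymptotic to a non-zero multiple of $u^{p-i}$ as $u\to\infty$.

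By Carath\'eodory's theorem for cones, there are therefore at most $m+1$ points of $\R$, with positive weights, for which $F_1'(x)=x^m+O(x^{m+1})$. For odd $m$, the origin is a strict local minimizer of $F_1$. Moreover, $T_1x=x-bx^m+O(x^{m+1})$ with $b>0$. From a small $x^{(0)}>0$, the iterates decrease to $0$, and
\[
(x^{(t+1)})^{1-m}-(x^{(t)})^{1-m}\to(m-1)b .
\]
Hence $x^{(t)}\asymp t^{-1/(m-1)}$ and $h_t\asymp t^{-m/(m-1)}$. This proves part 1 of Theorem \ref{Thm2}.

\subsection{Long trajectories}

It remains to prove part 2 of Theorem \ref{Thm2}. We construct data for which IRLS follows a curve that coils at $q$ different scales. We first allow a measure in place of the weighted points, so that the sums in \eqref{FP} become integrals.

The space is $\R\times\mathbf C^q=\R^{2q+1}$. Let $e_0$ be the unit vector of the first factor, which we call the axis, and let $e_m$ be the real unit vector of the $m$-th complex factor. Consider the screw motions
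\[
S_u(x_0,z_1,\dots,z_q)=\big(x_0+u,\ \exp(2iu)z_1,\ \dots,\ \exp(2^qiu)z_q\big).
\]
Let $0<b\le1$ and $0<\beta\le\tau/2$. Put $\lambda_m=2^{-(1-\beta)m}$ and $\eps=(b\lambda_q)^2$, and define the curves
\[
\gamma(u)=S_u\Big(\sqrt\beta\sum_{m=1}^q\lambda_me_m\Big),\qquad\alpha_0(u)=ue_0,\qquad\alpha_l(u)=S_u\big(\gamma(0)+b\lambda_le_l\big)\quad(1\le l\le q).
\]
They all lie within distance $2$ of the axis. With absolute constants,
\begin{equation}\label{geom}
1+\beta\sum_{m=1}^l4^{\beta m}\asymp4^{\beta l}\qquad(l\ge0).
\end{equation}
In particular, $\gamma$ has constant speed $v\asymp2^{\beta q}$. We place the mass $w_l\,du$ on $\alpha_l$, and set
\[
\mu(x,u)=\sum_{l=0}^qw_l|x-\alpha_l(u)|_\eps^{-k},\qquad\psi(x,u)=\sum_{l=0}^qw_l|x-\alpha_l(u)|_\eps^{-k}\,(x-\alpha_l(u)).
\]

\begin{proposition}\label{screw}
There are $b$ and $\beta$, depending only on $p$, with the following property. For every $q$, one can choose $w_0,\dots,w_q>0$ with sum $1$ so that $\int_{-U}^U\psi(\gamma(0),u)\,du\to0$ as $U\to\infty$.
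\end{proposition}

In this proof, the constants do not depend on $b$, $\beta$, or $q$. Let $\chi(u)=\|\gamma(u)-\gamma(0)\|$, so that
\[
\chi(u)^2=u^2+4\beta\sum_{m=1}^q\lambda_m^2\sin^2(2^{m-1}u).
\]
Splitting the sum at $2^m|u|=1$ and using \eqref{geom}, we find that $\chi(u)\le C|u|^{1-\beta}$ for $|u|\le1$, and $\chi(u)\ge c|u|^{1-\beta}$ for $|u|\ge2^{-q}$.

Let $d_l(u)=|\gamma(0)-\alpha_l(u)|_\eps$, which is an even function. Let $\nu_l$ be the probability measure proportional to $d_l^{-k}du$. For $l\ge1$, comparing the moduli of the $l$-th coordinates gives $d_l\ge b\lambda_l$. By the triangle inequality, $\chi/2\le d_l\le\chi+2b\lambda_l$. Hence $d_l\le Cb\lambda_l$ for $|u|\le2^{-l}b^{1/(1-\beta)}$, and $d_l\ge c|u|^{1-\beta}$ for $|u|\ge2^{-l}$. Since $k(1-\beta)-1\ge\tau$, it follows that
\begin{equation}\label{tail}
\nu_l\{|u|\ge2^{-l}Y\}\le C\,\frac{2^{-l}\lambda_l^{-k}\,Y^{1-k(1-\beta)}}{2^{-l}b^{1/(1-\beta)}(b\lambda_l)^{-k}}\le C(b/Y)^\tau\qquad(Y\ge1).
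\end{equation}
For $1\le m,l\le q$, put $A_{ml}=\int(1-\cos2^mu)\,d\nu_l(u)\in[0,2]$. As $1-\cos1<1/2$, \eqref{tail} with $Y=1$ allows us to fix $b$ so that $A_{mm}\le1/2$ for all $m$. For $m<l$, the choice $Y=2^{(l-m)/2}$ gives $A_{ml}\le C2^{-\tau(l-m)/2}$. Consequently, the matrix $(A_{ml})$ has operator norm at most $C$ for the norm $\max_m2^{-\tau m/4}|W_m|$.

Write $w_l=W_l/\int d_l^{-k}du$, with $W_0=1$. By evenness, the axial coordinate and all imaginary parts of $\int_{-U}^U\psi(\gamma(0),u)\,du$ vanish. The real part of the $m$-th coordinate tends to
\[
\sqrt\beta\,\lambda_m\Big(1+\sum_{l=1}^qA_{ml}W_l\Big)-b\lambda_m(1-A_{mm})W_m .
\]
So we must solve
\[
W_m=\frac{\sqrt\beta}{b(1-A_{mm})}\Big(1+\sum_{l=1}^qA_{ml}W_l\Big)\qquad(1\le m\le q).
\]
If $\beta$ is small enough in terms of $p$ and $b$, the Neumann series converges and gives a positive solution. Normalizing the $w_l$ proves Proposition \ref{screw}.

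We now pass to finite data in four steps. Below, $P$ denotes a bound of the form $C^q$, where $C$ depends only on $p$ and may change from line to line.

\emph{Step 1: a curve of stationary points.} Let $x$ be within distance $2$ of the axis, with axial coordinate $x_0$, and put
\[
\tilde\psi(x,u)=\psi(x,u)-(x_0-u)|x_0-u|^{-k}e_0 .
\]
Then
\begin{equation}\label{decay}
\|\tilde\psi(x,u)\|+\mu(x,u)\le P\min\big(|x_0-u|^{1-k},\,|x_0-u|^{-k}\big),
\end{equation}
and the first two $x$-derivatives of $\psi$ and $\mu$ are bounded by $P(1+|x_0-u|)^{-k}$. Since $p<1$, the integral of the subtracted term over $[-U,U]$ tends to zero. We may thus define
\[
G^\infty(x)=\int\tilde\psi(x,u)\,du=\lim_{U\to\infty}\int_{-U}^U\psi(x,u)\,du,\qquad M^\infty(x)=\int\mu(x,u)\,du .
\]
The first two derivatives of these functions are bounded by $P$. As in \eqref{Hess}, the Jacobian of $G^\infty$ is $M^\infty(I-k\Sigma)$, where $\Sigma$ is positive semidefinite with trace at most $1$.

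By Proposition \ref{screw} and the screw symmetry, $G^\infty$ vanishes along $\gamma$, and $M^\infty$ has a constant value $\bar M\in[1/P,P]$ there. Let $e(s)=\gamma'(s)/v$. Differentiating $G^\infty(\gamma(s))=0$ gives $k\Sigma e(s)=e(s)$ at $\gamma(s)$. By the trace bound,
\begin{equation}\label{contract}
k\Sigma\text{ maps }e(s)^\perp\text{ to itself, with norm at most }k-1=1-p .
\end{equation}

\emph{Step 2: truncation.} Let $\rho(u)=(1-u^2)^{-(1+p)/2}$ for $|u|<1$, and $\rho(u)=0$ otherwise. This is the equilibrium density of P\'olya and Szeg\H{o} \cite{PS}, which satisfies
\begin{equation}\label{equil}
\int(\sigma-u)|\sigma-u|^{-k}\rho(u)\,du=0\qquad(|\sigma|<1).
\end{equation}
Indeed, the substitution $u=(\sigma+y)/(1+\sigma y)$ turns this into the integral of an odd function over $(-1,1)$.

Let $\eta>0$ be small, and put $U=\eta^{-1/\tau}$, so that $U^{1-k}=\eta^2$. Our measure consists of the mass $w_l\rho(u/U)\,du$ on each $\alpha_l$, and an atom of weight $\eta U^{k-1}$ at $-2Ue_0$. It is finite, and its support has diameter $D\asymp U$. For $|\sigma|\le3/4$, we have $\int|\rho(u)-\rho(\sigma)|\,|\sigma-u|^{-k}du\le C$. So \eqref{decay} and \eqref{equil} give, with $\sigma=x_0/U$ in this range,
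\begin{align*}
\nabla F_\eps(x)&=\rho(\sigma)G^\infty(x)+\eta(2+\sigma)^{1-k}e_0+O(P\eta^2),\\
M_\eps(x)&=\rho(\sigma)M^\infty(x)+O(P\eta^2).
\end{align*}
Here and below, $P$ does not depend on $\eta$. We take $\eta=2^{-Bq}$, with $B=B(p)$ so large that $P\eta^{1/4}$ is as small as needed for the finitely many bounds $P$ that occur.

\emph{Step 3: the iterates follow the curve.} Suppose that
\begin{equation}\label{tube}
x=\gamma(s)+y,\qquad\|y\|\le\eta^{3/4},\qquad|\langle y,e(s)\rangle|\le\eta^{5/4},
\end{equation}
with $|s|\le U/2$. Expanding $G^\infty$ and $M^\infty$ at $\gamma(s)$, we obtain
\[
T_\eps x-\gamma(s)=k\Sigma y-\frac{\xi\eta}{\bar M}\,e_0+O(P\eta^{3/2}),\qquad\xi=\frac{(2+\sigma)^{1-k}}{\rho(\sigma)}\in[1/8,1].
\]
Put $\delta_0=\eta/(\bar Mv)\in[\eta/P,P\eta]$. Since $\langle e_0,e(s)\rangle=1/v$, the component of $T_\eps x-\gamma(s)$ along $e(s)$ is $-\Delta$, where
\[
\Delta=\xi\delta_0+O(P\eta^{5/4})\in[\delta_0/10,\ 2\delta_0].
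\]
By \eqref{contract}, the orthogonal component $y^\perp$ has norm at most $(1-p)\eta^{3/4}+P\eta$.

Set $s'=s-\Delta/v$ and $y'=T_\eps x-\gamma(s')$. As $\|\gamma''\|\le P$, we have $y'=y^\perp+O(P\eta^2)$ and $e(s')=e(s)+O(P\eta)$. Therefore
\[
\|y'\|\le(1-p)\eta^{3/4}+P\eta\le\eta^{3/4},\qquad|\langle y',e(s')\rangle|\le P\eta^{7/4}\le\eta^{5/4}.
\]
So $T_\eps x$ again has the form \eqref{tube}, with $0<s-s'\le2\delta_0/v$. Moreover, $\|T_\eps x-x\|\ge\Delta-\eta^{5/4}\ge\delta_0/12$. Starting from $x^{(0)}=\gamma(U/2)$, the first $\lfloor Uv/(2\delta_0)\rfloor$ steps thus all have length at least $\delta_0/12$.

\emph{Step 4: finitely many points.} Approximate the measure weakly by finite positive combinations of atoms in its support. Since $\eps>0$, the corresponding maps $T_\eps$ converge locally uniformly, and so any fixed finite number of iterates converge. With $\delta=\delta_0/24$, a fine enough approximation is therefore an instance with $D\asymp U$ for which
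\[
N(\delta)\ge c\,2^{\beta q}D/\delta,\qquad\Lambda\ge\delta N(\delta)\ge c\,2^{\beta q}D .
\]
Both $D/\delta$ and $D/\sqrt\eps$ tend to infinity with $q$, and both are at most $C^q$. For small $\kappa=\kappa(p)>0$ and large $q$, their $\kappa$-th powers are at most $c\,2^{\beta q}$. This completes the proof of Theorem \ref{Thm2}.

\section{Discussion}\label{Discussion}

Theorem \ref{Thm1} replaces the conditional statement for $0<p<1$ in \cite{C13} by bounds that hold for all data and all initializations. It also covers a geometrically shrinking smoothing parameter, which was not analyzed there. Part 1 of Theorem \ref{Thm2} shows that the linear rate in \cite{C13} cannot be made unconditional. It also shows that, even with a constant depending on the instance, no exponent smaller than $1$ in $1/\delta$ is valid for all data.

Finite length for a single instance with fixed $\eps$ is not new \cite{AMA,ABS,YT}. For a fixed definable function and small step sizes, Josz \cite{Josz} obtains a length bound that is uniform over bounded sets of initial points, and deduces an $o(1/t)$ rate for the smallest gradient. D'Acunto and Kurdyka \cite{DK} bound the length of gradient flows uniformly over a definable family, which for \eqref{cost} means fixing $n$ and $d$. The dimension-free length bounds in \cite{GBR} need conditions, such as the Polyak--{\L}ojasiewicz inequality, that exclude non-global minima. Non-asymptotic rates for the Weiszfeld algorithm in \cite{BS} concern the convex case. For non-convex IRLS with decreasing smoothing, Peng, K\"ummerle, and Vidal \cite{PKV1,PKV2} prove convergence results, with fast rates under recovery assumptions on the data. What Theorem \ref{Thm1} adds is a bound with no such assumptions and no dependence on $n$ or $d$.

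Such a bound cannot come from smoothness alone. The exponent $2$ is sharp for steepest descent on general smooth functions \cite{CGT}. In high dimension, no deterministic first-order method beats the exponent $8/5$ for the gradient norm, however smooth the function is \cite{CDHS}. The additional ingredients here are the trace bound on $\Sigma$ and the positivity of the weights.

Several of our tools are adapted from analysis. The stopping scale in Proposition \ref{cover} is of Calder\'on--Zygmund type. Controlling near-critical values through a covering of near-critical points is the idea of Yomdin's quantitative Sard theorem \cite{Yom}. The sum of square roots of gaps in \eqref{gaps} is the quantity that Bates and Norton \cite{BN} use to describe sets of critical values in one variable.

We have not determined the best $\eps$-free exponent; Theorems \ref{Thm1} and \ref{Thm2} place it in $(1,2-p]$. Our constants are large, and the bounds on them deteriorate as $p$ tends to $0$ or $1$. The lower bounds use a chosen initialization rather than the NLM estimate. Finally, our results concern the approach to stationarity. They do not explain the observation in \cite{C13} that the NLM initialization usually leads to the global minimizer.

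\begin{thebibliography}{99}

\bibitem{C13} K. N. Chaudhury, ``On the convergence of the IRLS algorithm in Non-Local Patch Regression,'' arXiv:1303.0417, 2013.

\bibitem{BCM} A. Buades, B. Coll, and J.-M. Morel, ``A review of image denoising algorithms, with a new one,'' \emph{Multiscale Model. Simul.}, vol. 4, 2005.

\bibitem{CS} K. N. Chaudhury and A. Singer, ``Non-Local Patch Regression: Robust image denoising in patch space,'' arXiv:1211.4264, 2012.

\bibitem{CY} R. Chartrand and W. Yin, ``Iteratively reweighted algorithms for compressive sensing,'' \emph{Proc. IEEE ICASSP}, 2008.

\bibitem{AMA} P.-A. Absil, R. Mahony, and B. Andrews, ``Convergence of the iterates of descent methods for analytic cost functions,'' \emph{SIAM J. Optim.}, vol. 16, 2005.

\bibitem{ABS} H. Attouch, J. Bolte, and B. F. Svaiter, ``Convergence of descent methods for semi-algebraic and tame problems,'' \emph{Math. Program.}, vol. 137, 2013.

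\bibitem{YT} R. Yamasaki and T. Tanaka, ``Convergence analysis of mean shift,'' arXiv:2305.08463, 2023.

\bibitem{VE} H. Voss and U. Eckhardt, ``Linear convergence of generalized Weiszfeld's method,'' \emph{Computing}, vol. 25, 1980.

\bibitem{Katz} I. N. Katz, ``Local convergence in Fermat's problem,'' \emph{Math. Program.}, vol. 6, 1974.

\bibitem{PS} G. P\'olya and G. Szeg\H{o}, ``\"Uber den transfiniten Durchmesser (Kapazit\"atskonstante) von ebenen und r\"aumlichen Punktmengen,'' \emph{J. Reine Angew. Math.}, vol. 165, 1931.

\bibitem{Josz} C. Josz, ``Global convergence of the gradient method for functions definable in o-minimal structures,'' arXiv:2303.03534, 2023.

\bibitem{DK} D. D'Acunto and K. Kurdyka, ``Bounding the length of gradient trajectories,'' \emph{Ann. Polon. Math.}, vol. 127, 2021.

\bibitem{GBR} C. Gupta, S. Balakrishnan, and A. Ramdas, ``Path length bounds for gradient descent and flow,'' arXiv:1908.01089, 2019.

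\bibitem{BS} A. Beck and S. Sabach, ``Weiszfeld's method: Old and new results,'' \emph{J. Optim. Theory Appl.}, vol. 164, 2015.

\bibitem{PKV1} L. Peng, C. K\"ummerle, and R. Vidal, ``Global linear and local superlinear convergence of IRLS for non-smooth robust regression,'' arXiv:2208.11846, 2022.

\bibitem{PKV2} L. Peng, C. K\"ummerle, and R. Vidal, ``On the convergence of IRLS and its variants in outlier-robust estimation,'' \emph{Proc. IEEE/CVF CVPR}, 2023.

\bibitem{CGT} C. Cartis, N. I. M. Gould, and Ph. L. Toint, ``On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems,'' \emph{SIAM J. Optim.}, vol. 20, 2010.

\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points II: First-order methods,'' \emph{Math. Program.}, vol. 185, 2021.

\bibitem{Yom} Y. Yomdin, ``The geometry of critical and near-critical values of differentiable mappings,'' \emph{Math. Ann.}, vol. 264, 1983.

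\bibitem{BN} S. M. Bates and A. Norton, ``On sets of critical values in the real line,'' \emph{Duke Math. J.}, vol. 83, 1996.

\end{thebibliography}

\end{document}
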